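# The Price of Link-Failure Tolerance in Neighbor Selection for Multi-agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected leader-follower network with unit weights, neighbor selection can raise the convergence rate to at least one, whatever the number $n$ of agents. This paper determines how much of that rate can be kept when the reduced network must also preserve reachability under any $k-1$ link failures. Let $c$ be the edge connectivity of the network together with its input. For $k=2$, the best rate that can be guaranteed is of order $n^{-2}$ when $c=2$, and of order $(\log_c n)^{-2}$ for all $3\le c\le n$. For fixed $c\ge3$, this order is attained with $(2+o(1))n$ arcs, which is asymptotically the fewest possible. For fixed $c\ge k\ge3$, we construct networks on which every such selection loses a power of $n$. For fixed $k\geq 2$ and $\log\log n\ll\log c\ll\log n$, these networks are asymptotically the worst, which gives the sharp constant for $k=2$ and the sharp exponent for $k\ge3$. The selections are centralized, and the rates are those before a failure occurs. We also show that, on some networks, a fast selection must become very slow after a single failure.

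## I. Introduction

Agents running a consensus protocol need not listen to every neighbor. Shao, Pan, Mesbahi, Xi and Li [1] showed that an agent may discard all neighbors except those with a smaller entry in the principal eigenvector of the perturbed Laplacian. The resulting *following the slower neighbor* (FSN) network keeps every agent reachable from the external input. With unit weights, its convergence rate is at least one [1, Theorem 1 and proof of Theorem 2]. The rule was extended to directed networks in [2]. Without selection, the rate of an undirected network with few leaders vanishes as the network grows [3].

### A. Motivation

An FSN network can always be disconnected by one failure, since the agent with the smallest eigenvector entry listens only to its input. The conclusion of [1] asks for the optimal trade-off between the robustness and the size of the reduced network.

For size alone the answer is classical. If $k-1$ link failures can be tolerated at all, then $k$ neighbors per agent are necessary and sufficient [4], [5]. The same notion of tolerance is studied in structural controllability [6]. These results do not address the convergence rate, which is the reason for selecting neighbors in the first place. Fast digraphs with a prescribed number of arcs are studied in [7], where all links are available and failure tolerance is not required.

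The closest quantitative work concerns controlled random walks [8], [9], in which a controller with limited influence shortens hitting times. There the restriction on the controller applies separately at each node. Failure tolerance imposes a constraint on every cut, and so couples the choices of distant agents. To our knowledge, its cost in convergence rate has not been determined before.

### B. Contribution

Consider undirected unit-weight networks with $n$ agents that are $c$-edge-connected when the inputs are counted as one node. Let $R_k(n,c)$ be the largest rate, before failures, that can be guaranteed by a selection tolerating $k-1$ link failures. The result of [1] gives $R_1(n,c)\ge1$. For fixed $k\ge2$ we prove the following.

| Tolerance | Connectivity | $R_k(n,c)$ |
|---|---|---|
| $k=2$ | $c=2$ | $\Theta(n^{-2})$ |
| $k=2$ | $3\le c\le n$ | $\Theta((\log_c n)^{-2})$ |
| $k=2$ | $\log\log n\ll\log c\ll\log n$ | $(\pi^2/4+o(1))(\log_c n)^{-2}$ |
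| $k\ge3$ | $\log\log n\ll\log c\ll\log n$ | $(k-1)^{-(1+o(1))\log_c n}$ |
| $k\ge3$ | fixed $c\ge k$ | $O(n^{-\ln(k-1)/\ln(c-1)})$, upper bound only |

The upper bounds for $c\geq3$ come from one explicit family of networks and apply to every selection rule. Most of the work lies in showing that no network is substantially worse. For one failure, we use short cycles to speed up a long backup route. For several failures, agents follow all their lower neighbors in a suitable potential, together with at most $k-1$ sampled backups.

### C. Organization

Notation is fixed in §II, and §III gives a motivating example. The main results, for semi-autonomous networks, are in §IV. Fully autonomous and signed networks are treated in §V, and §VI lists open questions. The longer proofs are in the Appendix.

## II. Preliminaries

Write $z_+=\max\{z,0\}$. A semi-autonomous network (SAN) is a simple undirected graph $G$ on a set $V$ of $n$ agents. Some agents are *leaders*, each receiving one external input. All weights equal one. We merge the inputs into a node $0$ adjacent to the leaders and call the resulting graph $\widehat G$. Its edges are the *links*, and $N_v$ is the neighbor set of $v$ in $\widehat G$.

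A *reduced network* $D$ assigns a set $D_v\subseteq N_v$ to each agent. If $w\in D_v$, we say that $v$ *follows* $w$ and that $(v,w)$ is an *arc* leaving $v$. Each coordinate of the deviation from steady state obeys $\dot x=-L_Dx$, where

$$
(L_Dx)_v=\sum_{w\in D_v}(x_v-x_w),\qquad x_0=0 .
$$

The *convergence rate* $\lambda_1(D)$ is the smallest real part of an eigenvalue of $L_D$. We use the following standard form of the Perron–Frobenius theorem [10, Ch. 8].

**Lemma 1.** *Let $L$ be a real square matrix with nonpositive off-diagonal entries, and let $\lambda_1$ be the smallest real part of its eigenvalues.*

1. *If $h>0$ and $Lh\ge\rho h$, then $\lambda_1\ge\rho$.*
2. *If $h\ge0$, $h\ne0$ and $Lh\le\rho h$, then $\lambda_1\le\rho$.*

In part 1 we may give node $0$ any nonnegative value, since resetting it to zero only increases $L_Dh$. We allow a leader to omit its input. Restoring that arc cannot reduce the rate or the reachability.

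**Definition 1.** A reduced network is *$k$-reachable* if at least $k$ arcs leave every nonempty set $X\subseteq V$.

Equivalently, every agent remains reachable from the input after any $k-1$ links fail. The unreduced SAN is $c$-reachable exactly when $\widehat G$ is $c$-edge-connected. For $k\le c\le n$, define

$$
R_k(n,c)=\min_{G}\ \max_{D}\ \lambda_1(D),
$$

where $G$ ranges over the $c$-reachable SANs with $n$ agents and $D$ over their $k$-reachable reduced networks.

## III. A Motivational Scenario

Let $G$ be a path whose two ends are leaders. Its FSN network has rate one. A $2$-reachable reduced network must keep every arc, and so has rate $4\sin^2(\pi/(2n+2))$.

On the other hand, every unreduced SAN with $\widehat G$ connected has rate at least $n^{-2}$. Indeed, Cauchy–Schwarz along a path to node $0$ gives $x^\top Lx\ge\max_v x_v^2/n\ge\|x\|^2/n^2$. Hence $R_2(n,2)=\Theta(n^{-2})$.

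Now add an agent that forms a triangle with two consecutive agents $a,b$ of the path, and let $a$ stop following $b$. The network is still $2$-reachable. A random walk along the arcs crosses from $a$ to $b$ with effective rate $1/2$, and crosses back with effective rate $3/2$.

A short cycle can therefore create a drift toward one leader while leaving the route to the other open. We will show that $3$-edge-connectivity always supplies a route with such cycles at logarithmic spacing.

## IV. Semi-Autonomous Networks

### A. Reachability Analysis

We first show that $k-1$ backups per agent are enough. The argument is a version of Lovász's arc-deletion argument [5].

**Lemma 2.** *Let $D$ be $1$-reachable and let $H$ be $k$-reachable. There is a $k$-reachable $D'$ with $D\subseteq D'\subseteq D\cup H$ and $|D'_v\setminus D_v|\le k-1$ for all $v$.*

*Proof.* Start with $D\cup H$ and treat the agents one at a time. For an agent $v$, send one unit of flow to $0$ along a path of $D$. With unit capacities in the current network, augment this flow $k-1$ times along simple residual paths.

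No augmenting path re-enters $v$. The flow therefore uses exactly $k$ arcs leaving $v$, at least one of them in $D$. Delete all other arcs that leave $v$ and are not in $D$. Every set containing $v$ is still left by $k$ arcs of the flow, and the other sets are unaffected. ∎

Taking $D$ to be a spanning tree gives exactly $kn$ arcs. No $k$-reachable network has fewer, because $k$ arcs must leave each agent.

### B. Limits of Convergence Rate Enhancement

**Definition 2.** For $k\ge2$ and $m\ge1$, let $\mu_k(m)$ be the smallest eigenvalue of the problem

$$
(f_i-f_{i-1})-(k-1)(f_{i+1}-f_i)=\mu f_i,\qquad 1\le i\le m, \tag{1}
$$

with $f_0=0$ and $f_{m+1}=f_m$.

**Lemma 3.** *The eigenvalue $\mu_k(m)$ is positive and has an eigenvector with $0<f_1<\dots<f_m$. It is at most $1/2$ when $m\ge2$. Moreover,*

$$
\mu_2(m)=4\sin^2\frac{\pi}{4m+2},\qquad
\tfrac14(k-1)^{1-m}\le\mu_k(m)\le(k-1)^{1-m}\quad(k\ge3).
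$$

*Proof.* See the Appendix. ∎

**Theorem 1.** *Let $c\ge3$, $2\le k\le c$, $m\geq1$ and $n\ge n_m:=c\sum_{i=0}^{m-1}(c-1)^i$. There is a connected, $c$-reachable SAN with $n$ agents whose $k$-reachable reduced networks all satisfy*

$$
\lambda_1(D)\le\mu_k(m).
$$

*Proof.* Take a tree rooted at $0$ in which every non-leaf node has degree $c$ and every leaf has depth $m$. It contains $n_m$ agents. Form a clique $Q$ on the leaves and $n-n_m$ additional agents. The resulting graph is $\widehat G$.

If $|Q|=c$, then $\widehat G$ is complete on $c+1$ nodes. Otherwise, a cut that splits $Q$ has at least $|Q|-1\ge c$ links. Any other cut separates $Q$ from a non-leaf node of the tree, and that node has $c$ link-disjoint paths to the leaves. So $\widehat G$ is $c$-edge-connected.

Let $f$ be the eigenvector in Lemma 3. Set $h_v=f_i$ at depth $i$ and $h_v=f_m$ throughout $Q$. An agent at depth $i<m$ follows at least $k$ neighbors, so it follows at least $k-1$ children. Hence

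$$
(L_Dh)_v\le(f_i-f_{i-1})-(k-1)(f_{i+1}-f_i)=\mu_k(m)h_v .
$$

For $v\in Q$, we have $(L_Dh)_v\le f_m-f_{m-1}=\mu_k(m)h_v$. Lemma 1 completes the proof. ∎

*Remark 1.* The bound is attained when $n=n_m$. Apply Lemma 2 with $D$ the tree directed toward $0$ and $H$ the unreduced network. Each agent then follows its parent and $k-1$ other neighbors, so the inequalities above become equalities.

*Example 1.* Take $c=3$ and $m=10$, which gives $3069$ agents. The FSN network has rate at least one. The best selection that tolerates one failure has rate $4\sin^2(\pi/42)\approx0.022$.

### C. Neighbor Selection Against One Failure

For $k=2$, Theorem 1 has the right order at every connectivity $c\ge3$.

**Theorem 2.** *Let $c\ge3$ and $M=\lceil 2\ln(n+1)/\ln(c/2)\rceil$. Every $c$-reachable SAN with $n$ agents has a $2$-reachable reduced network $D$ with*

$$
\lambda_1(D)\ge(73M)^{-2}.
$$

*At most $n/(4M)$ agents follow three neighbors, and all others follow two.*

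Call a cycle *short* if it has at most $2M$ links. The proof uses an ear decomposition in which the ears are replaced by the following objects.

**Definition 3.** Let $U$ be a set of nodes containing $0$. A *necklace on $U$* is a sequence $S_0,C_1,S_1,\dots,C_r,S_r$ in $\widehat G$, with $r\ge0$, such that:

- each $S_i$ is a path with between $1$ and $8M$ links, and each $C_i$ is a short cycle;
- $S_{i-1}$ ends at a node $a_i\in C_i$, and $S_i$ starts at a different node $b_i\in C_i$;
- $S_0$ starts in $U$ and $S_r$ ends in $U$, through distinct links, although these two end nodes may coincide;
- the pieces have no other common nodes and no other nodes in $U$.

Its *body* is the set $X$ of its nodes outside $U$, which must be nonempty.

The nodes $a_i,b_i$ divide $C_i$ into a longer and a shorter side, with ties broken arbitrarily. In the *necklace selection*, every agent of $X$ follows its neighbors in the necklace, except that $a_i$ does not follow its neighbor on the shorter side of $C_i$. Thus each $b_i$ follows three neighbors and every other agent follows two.

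**Lemma 4.** *Under the hypotheses of Theorem 2, every proper subset $U$ of the nodes that contains $0$ has a necklace with $|X|\ge4Mr$.*

**Lemma 5.** *In the necklace selection, every agent of $X$ has two arc-disjoint paths to $U$. The diagonal block of $L_D$ indexed by $X$ has rate at least $(73M)^{-2}$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem 2.* Start with $U=\{0\}$. Choose a necklace by Lemma 4, make the necklace selection, add its body to $U$, and repeat until no agent remains. The matrix $L_D$ is block triangular, so Lemma 5 gives the rate. Summing $r\le|X|/(4M)$ over the necklaces bounds the number of agents that follow three neighbors.

Let $Y\subseteq V$ be nonempty, and consider the first body that meets $Y$. The corresponding set $U$ is disjoint from $Y$. An agent of $Y$ in this body has two arc-disjoint paths to $U$, so two arcs leave $Y$. ∎

### D. Neighbor Selection Against Several Failures

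When $c$ exceeds a constant multiple of $k^2\ln n$, the function $\mu_k$ also gives a lower bound. The selection has the form of an FSN network with backups, where a different potential takes the place of the eigenvector.

**Theorem 3.** *Let $k\ge2$ and suppose that*

$$
\gamma:=\frac{c}{48k^2\ln(n+1)}>1 .
$$

*Every $c$-reachable SAN with $n$ agents has a $k$-reachable reduced network $D$ with*

$$
\lambda_1(D)\ge\mu_k\bigl(2+\lceil\log_\gamma(5kn)\rceil\bigr).
$$

*Moreover, there is a positive vector $h$ such that each agent $v$ follows all neighbors $w$ with $h_w<h_v$, and at most $k-1$ others.*

*Proof.* See the Appendix. ∎

*Remark 2.* Backups are drawn from a random sample of arcs. The difficulty is that $h$ depends on the sample, so the sampled arcs might be exactly those along which $h$ rises steeply. Lemma 7 rules this out: including an arc in the sample can only make that arc less steep.

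**Corollary 1.** *Fix $k\ge2$, and let $c=c(n)$ satisfy $\max\{k,3\}\le c\le n$.*

1. *$R_2(n,c)=\Theta((\log_cn)^{-2})$, with absolute implied constants.*
2. *If $k\ge3$ and $c$ is fixed, then $R_k(n,c)=O(n^{-\ln(k-1)/\ln(c-1)})$.*
3. *If $\ln c/\ln\ln n\to\infty$ and $\ln c/\ln n\to0$, then*
$$
R_2(n,c)\sim\frac{\pi^2}{4(\log_cn)^2},\qquad R_k(n,c)=(k-1)^{-(1+o(1))\log_cn}\quad(k\ge3).
$$
4. *$R_k(n,c)$ is bounded away from zero if and only if $\log_cn$ is bounded.*

*Proof.* Since $n_m\le c^m$, Theorem 1 applies with $m=\lfloor\log_cn\rfloor$. Together with Lemma 3, this gives the upper bounds in parts 1, 3 and 4. Part 2 follows in the same way from $n_m\le3(c-1)^m$.

The lower bound in part 1 follows from Theorem 2, because $M\le8\log_cn$. Under the hypotheses of part 3, $\ln\gamma\sim\ln c$, so the argument of $\mu_k$ in Theorem 3 is $(1+o(1))\log_cn$. If $\log_cn$ is bounded, then $\gamma\ge\sqrt c$ for large $n$, and that argument is bounded. ∎

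Thus a size-independent rate, as in [1], can be guaranteed together with failure tolerance exactly when the connectivity is at least a fixed power of $n$.

### E. Convergence Rate After a Failure

Our selections guarantee reachability after a failure, but not speed. In general, no selection can be fast both before and after a failure.

**Proposition 1.** *Suppose that every agent has at most $\Delta$ links, and that any two leaders are at distance at least $d\ge2$ in $G$. If $\lambda_1(D)=\rho>0$, then the failure of some input link leaves a rate of at most*

$$
\bigl(e^{\rho(d-1)/\Delta}-1\bigr)^{-1}.
$$

*Proof.* See the Appendix. ∎

*Example 2.* Fix $c\ge3$. Place $n$ agents on a ring, link each to the $c$ nearest agents on either side, and choose $c$ evenly spaced leaders. This SAN is $c$-reachable, with $\Delta=2c+1$ and $d=\Omega(n)$. Every selection with rate $\Omega(\log^{-2}n)$ drops to rate $\exp(-\Omega(n/\log^2n))$ after some single failure. The unreduced network retains a rate of at least $n^{-2}$.

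## V. Extension to Fully Autonomous and Signed Networks

In a $c$-edge-connected fully autonomous network with $n+1$ agents, let any one agent follow nobody and play the role of node $0$. The nonzero Laplacian eigenvalues of the reduced network are then those of $L_D$. Theorems 2 and 3 give selections with the stated rates that still reach consensus after $k-1$ link failures. We do not claim matching upper bounds in this setting.

Next consider a signed SAN with weights $\pm1$ whose augmented graph is structurally balanced. The gauge transformation used in [1, §VI] makes the signed perturbed Laplacian of every reduced network similar to its unsigned version. All the results of §IV therefore carry over.

## VI. Concluding Remarks

At fixed connectivity $c\ge3$, tolerating one link failure costs a factor of order $\log^2n$ in the worst case, and this order is achieved with asymptotically minimum size. Tolerating two failures costs at least a power of $n$.

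For fixed $c>k\ge3$, we have not proved that the exponent $\ln(k-1)/\ln(c-1)$ is sharp. The sampling in Theorem 3 needs logarithmic connectivity. It also remains open whether the rate in Theorem 3 can be reached with close to $kn$ arcs, and whether such selections can be found from relative tempo measurements alone.

## Appendix

### Proof of Lemma 3

Put $a=k-1$. The operator in (1) is self-adjoint for the weights $a^{i-1}$, with quadratic form $\sum_{i=1}^m a^{i-1}(f_i-f_{i-1})^2$. So $\mu=\mu_k(m)$ is positive. By irreducibility it has a positive eigenvector, and backward induction in (1) shows that $f_i>f_{i-1}$ for $1\le i\le m$.

The constant test vector gives $\mu\le1/\sum_{i=1}^ma^{i-1}$, which proves both upper bounds. For $k=2$, the positive eigenvector is $f_i=\sin(i\pi/(2m+1))$, which gives the formula.

For $k\ge3$, let $g_0=0$ and $g_i-g_{i-1}=\sum_{j=0}^{m-i}a^j$. The operator maps $g$ to the all-ones vector, and $g_i\le a^{m-1}(1-1/a)^{-2}\le4a^{m-1}$. Lemma 1 gives the lower bound. ∎

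### Proof of Lemma 4

We use two known results.

- Every $2c$-edge-connected multigraph has $c$ edge-disjoint spanning trees [11].
- If $x$ is a convex combination of indicator vectors of spanning trees, there is a random spanning tree $T$ with $\Pr(S\subseteq T)\le\prod_{e\in S}x_e$ for every edge set $S$ [12, Theorem 1.1].

**Lemma 6.** *Under the hypotheses of Theorem 2, $\widehat G$ has a spanning tree $T$ in which every path of $M$ links contains a link of some short cycle of $\widehat G$.*

*Proof.* Double every link and average $c$ disjoint spanning trees of the resulting multigraph. This gives a vector $x$ as above with $x_e\le2/c$.

Call a path of $M$ links *unique* if no other path of at most $M$ links has the same ends. There are at most $\binom{n+1}{2}$ unique paths. Each lies in the random tree with probability at most $(2/c)^M\le(n+1)^{-2}$. Hence some spanning tree $T$ contains none of them.

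Every path of $M$ links in $T$ therefore has an alternative of at most $M$ links. The symmetric difference of the two paths has even degrees, has at most $2M$ links, and contains a link of the first path. That link lies on a short cycle. ∎

We now prove Lemma 4. Let $K$ be a component of $\widehat G-U$. If a short cycle meets both $K$ and $U$, a segment of it is a necklace with $r=0$. So assume that every short cycle meeting $K$ lies in $K$.

*Step 1: a route through $K$.* We find distinct links $e,e'$ between $K$ and $U$, and a path $P$ in $K$ that joins their ends and has at most one link outside $T$.

If the induced forest $T[K]$ is connected, take any two links between $K$ and $U$ and join their ends in $T[K]$. Otherwise, some link of $K$ joins two components of $T[K]$. Each of these components is attached to $U$ by a link of $T$. Take these as $e,e'$, and route $P$ through the two components and the joining link.

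Any $2M$ consecutive links of $P$ include $M$ consecutive links of $T$, and hence a link of a short cycle.

*Step 2: making the route geodesic.* Let $K'$ be the union of $P$ and all short cycles in $K$. Let $Q=q_0q_1\dots q_p$ be a shortest path in $K'$ between the ends of $P$. Any $2M$ consecutive links of $Q$ also include a link of a short cycle. Otherwise they would all belong to $P$ and form a subpath of it, contrary to Step 1.

*Step 3: choosing disjoint cycles.* Let $r=\lfloor(p+1)/(4M)\rfloor$. For $1\le i\le r$, put $y_i=4M(i-1)$, and choose a short cycle $C_i$ through a link $q_jq_{j+1}$ with $y_i+M\le j\le y_i+3M-1$.

Every node of $C_i$ is within distance $M$ of $q_j$ in $K'$. Its distance from $q_0$ therefore lies in $[y_i,y_i+4M-1]$. It follows that the cycles are disjoint, and that $C_i$ meets $Q$ only at indices in this interval.

Let $a_i$ and $b_i$ be the first and last nodes of $Q$ on $C_i$. They are distinct, since $C_i$ contains a link of $Q$. Replace each segment $Q[a_i,b_i]$ by $C_i$, and attach $e$ and $e'$. Each remaining path has at most $8M$ links, so this is a necklace. Its body connects $q_0$ to $q_p$ within $K'$, and hence $|X|\ge p+1\ge4Mr$. ∎

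### Proof of Lemma 5

From any agent, one path runs backward along the necklace to $U$. Another runs forward, taking the longer side whenever it leaves a node $a_i$. These paths are arc-disjoint.

For the rate, treat the two end nodes as distinct, and define a function $u$ on the necklace through its forward increments.

- Along each $S_i$, the increments are $19M,19M-1,\dots$. The last one is at least $11M+1$.
- For a cycle with sides of lengths $\ell\ge\ell'$, choose $z$ with $z/\ell+z/\ell'=20M$. Along the longer side, the increments decrease in unit steps from $z/\ell+(\ell-1)/2$ to $z/\ell-(\ell-1)/2$. The shorter side is treated in the same way, with $\ell'$ in place of $\ell$.

Both sides of a cycle rise by $z$, so $u$ is well defined up to a constant. Every increment has absolute value at most $B=21M$.

We claim that

$$
\sum_{w\in D_v}(u_v-u_w)\ge1\qquad(v\in X). \tag{2}
$$

At an interior node of a path or of a side, the sum equals $1$. At $a_i$, it is at least $(11M+1)-(10M+M)=1$, because $z/\ell\le10M$. At $b_i$, it equals $20M-(\ell+\ell'-2)/2-19M$, which is at least $1$.

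Put $\theta=1/(6B^2)$ and $h=e^{\theta u}$. Since $1-e^y\ge-y-y^2$ for $|y|\le1$ and $|D_v|\le3$, inequality (2) gives

$$
\sum_{w\in D_v}\Bigl(1-\frac{h_w}{h_v}\Bigr)\ge\theta-3\theta^2B^2=\frac1{12B^2}\ge\frac1{(73M)^2}.
$$

Resetting $h$ to zero at the two end nodes only increases the left side. Lemma 1 now applies to the block indexed by $X$. ∎

### Proof of Theorem 3

Let $m=2+\lceil\log_\gamma(5kn)\rceil$ and $\rho=\mu_k(m)\le1/2$. With $f$ from Lemma 3, put $s_j=1-f_{m-j}/f_{m-j+1}$. Equation (1) becomes

$$
0=s_0<s_1<\dots<s_m=1,\qquad s_{j+1}=\rho+(k-1)\frac{s_j}{1-s_j}. \tag{3}
$$

Write $s_*=s_{m-1}$. Then $s_*=(1-\rho)/(k-\rho)$, which lies in $[1/(2k),1/k]$. Also $s_{m-2}\le s_*/(1+s_*)$ by (3), so

$$
s_*-s_{m-2}\ge\frac{s_*}{2k+1}. \tag{4}
$$

For $t\ge0$, define

$$
F(t)=\rho+(k-1)\frac{\min\{t,s_{m-2}\}}{1-\min\{t,s_{m-2}\}} .
$$

This function is nondecreasing and takes values in $[\rho,s_*]$. Its Lipschitz constant is at most $(k-1)(1-1/k)^{-2}\le2k$.

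For a positive vector $h$ on $V\cup\{0\}$ and a reduced network $H$, set

$$
t_{vw}(h)=\Bigl(1-\frac{h_w}{h_v}\Bigr)_+,\qquad \sigma_v(h)=\sum_{w\in N_v}t_{vw}(h),
$$

$$
\Psi^H_v(h)=\sigma_v(h)-F\Bigl(\max_{w\in H_v}t_{wv}(h)\Bigr),
$$

where an empty maximum is zero. The quantity $\Psi_v^H$ is a continuous nonincreasing function of the ratios $h_w/h_v$.

**Lemma 7.** *For each $H$ there is a vector $h^H\ge1$ with $h^H_0=1$ and $\Psi_v^H(h^H)=0$ for all $v\in V$. If $H'$ is obtained from $H$ by deleting an arc $(v,w)$, then any such vectors satisfy*

$$
t_{wv}(h^H)\le t_{wv}(h^{H'}).
$$

*Proof.* Consider the vectors $h\ge1$ with $h_0=1$ and $\Psi^H_v(h)\ge0$ for all agents $v$. This set is closed and contains $h_v=(1-s_*)^{-\operatorname{dist}(v,0)}$. Choose a member that minimizes $\sum_vh_v$.

Suppose that $\Psi^H_v(h)>0$. Then $v$ has a lower neighbor, so $h_v>1$. Decreasing $h_v$ slightly keeps $\Psi_v^H\ge0$ and does not decrease any other $\Psi_u^H$. This contradicts minimality, and existence follows.

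For the comparison, let $x,y$ be positive vectors. Among the nodes maximizing $x_u/y_u$, choose $u$ with the smallest $x_u$. Then $x_j/x_u\le y_j/y_u$ for all $j$, with strict inequality whenever $x_j<x_u$. Consequently, if $u$ is an agent with $\sigma_u(x)>0$, then

$$
\Psi_u^{J}(x)>\Psi_u^{J}(y)\quad\text{for every reduced network }J. \tag{5}
$$

Write $h=h^H$ and $h'=h^{H'}$. Both have $\sigma_u\ge\rho>0$ at every agent.

First take $(x,y)=(h',h)$. If $u$ were an agent, (5) would give

$$
0=\Psi_u^{H'}(h')>\Psi_u^{H'}(h)\ge\Psi_u^H(h)=0 .
$$

So $u=0$, and $h'\le h$.

Next take $(x,y)=(h,h')$. At an agent $u\ne v$ the functions $\Psi_u^H$ and $\Psi_u^{H'}$ coincide, so (5) forces $u\in\{0,v\}$. Since $h_v/h'_v\ge1=h_0/h'_0$, the node $v$ is a maximizer in either case. Hence $h_v/h_w\ge h'_v/h'_w$, which is the claim. ∎

We now prove the theorem. Fix one vector $h^H$ for each $H$. Form a random $H$ by including each possible arc independently with probability

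$$
\beta=\frac1{2k\gamma}=\frac{24k\ln(n+1)}{c}.
$$

Below, $t$ and $\sigma$ are evaluated at $h=h^H$.

*Step 1: the sample is $k$-reachable.* Put $N=n+1$. In a $c$-edge-connected graph on $N$ nodes, at most $N^{2\alpha}$ cuts have at most $\alpha c$ edges, for each positive integer $\alpha$ [13]. We use this in the standard way for random sampling.

Suppose that the number of links leaving $X\subseteq V$ lies in $[jc,(j+1)c)$, where $j\geq1$. The number of sampled arcs leaving $X$ is binomial, with mean at least $\beta jc\ge2k$. By the Chernoff bound, it is less than $k$ with probability at most $e^{-\beta jc/8}\le N^{-6j}$. Thus $H$ fails to be $k$-reachable with probability at most

$$
\sum_{j\ge1}N^{2j+2-6j}\le\sum_{j\ge1}N^{-2j}\le\frac13 .
$$

*Step 2: the truncation in $F$ is not reached.* Define

$$
Z_j=\mathbb E\sum_{v\in V}(\sigma_v-s_j)_+ .
$$

For $0\le j<m-2$ we have $F(s_j)=s_{j+1}$. The equation $\Psi_v^H=0$ and the Lipschitz bound give

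$$
(\sigma_v-s_{j+1})_+\le2k\sum_{w\in N_v}\mathbf 1\{w\in H_v\}\,(t_{wv}-s_j)_+ . \tag{6}
$$

Condition on all arcs other than $(v,w)$. By Lemma 7, the last factor is no larger when this arc is present than when it is absent. Therefore

$$
\mathbb E\bigl[\mathbf 1\{w\in H_v\}(t_{wv}-s_j)_+\bigr]\le\beta\,\mathbb E(t_{wv}-s_j)_+ . \tag{7}
$$

The terms with $w=0$ vanish, since $h\ge h_0$. For an agent $w$, the numbers $t_{wv}$ with $v\in N_w$ are nonnegative and sum to $\sigma_w$. Hence

$$
\sum_{v\in N_w}(t_{wv}-s_j)_+\le(\sigma_w-s_j)_+ . \tag{8}
$$

Combining (6)–(8) gives $Z_{j+1}\le2k\beta Z_j=Z_j/\gamma$. Since $Z_0\le ns_*$, Markov's inequality and (4) yield

$$
\Pr(\sigma_v=s_*\text{ for some }v)\le\frac{Z_{m-2}}{s_*-s_{m-2}}\le\frac{(2k+1)n}{\gamma^{m-2}}\le\frac{2k+1}{5k}\le\frac12 .
$$

*Step 3: the selection.* By Steps 1 and 2, some $H$ is $k$-reachable and has $\sigma_v<s_*$ at every agent. For this $H$, the equation $\Psi^H_v=0$ holds without truncation and reads

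$$
\sigma_v=\rho+(k-1)\max_{w\in H_v}\Bigl(\frac{h_w}{h_v}-1\Bigr)_+ . \tag{9}
$$

Let every agent follow all its neighbors with smaller $h$. Each agent has such a neighbor, so this network is $1$-reachable. By Lemma 2, adding at most $k-1$ arcs of $H$ per agent gives a $k$-reachable network $D$.

The lower neighbors contribute $\sigma_vh_v$ to $\sum_{w\in D_v}(h_v-h_w)$. By (9), the added arcs subtract at most $(\sigma_v-\rho)h_v$. The sum is therefore at least $\rho h_v$, and Lemma 1 gives $\lambda_1(D)\ge\rho$. ∎

### Proof of Proposition 1

Consider the continuous-time walk that crosses each arc of $D$ at rate one. Let $\tau$ be the first time at which it is at a leader. For a leader $i$, let $g^i_v$ be the probability that the walk started at $v$ is at $i$ at time $\tau$. Put

$$
\eta_i=\sum_{w\in D_i\setminus\{0\}}(1-g^i_w).
$$

Let $D'$ be the network after the input link of $i$ fails. The vector $L_{D'}g^i$ vanishes at followers, is nonpositive at the other leaders, and equals $\eta_i$ at $i$. Lemma 1 gives $\lambda_1(D')\le\eta_i$.

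Fix $0<\theta<\rho$, and let $\varphi_v=\mathbb E_ve^{\theta\tau}$. This is finite, because $\tau$ is at most the time of absorption at $0$, whose tail probabilities are the entries of $e^{-tL_D}\mathbf 1$. At followers, $(L_D\varphi)_v=\theta\varphi_v$. At leaders, $\varphi_i=1$.

A walk from a neighbor of $i$ needs at least $d-1$ jumps to reach another leader. Given the sequence of visited nodes, each holding time has mean at least $1/\Delta$. Jensen's inequality therefore gives

$$
(L_D\varphi)_i\le1-\sum_{w\in D_i\setminus\{0\}}(\varphi_w-1)\le1-\eta_i\bigl(e^{\theta(d-1)/\Delta}-1\bigr).
$$

If the right side were nonpositive for every leader, then $L_D\varphi\le\theta\varphi$, and Lemma 1 would give $\rho\le\theta$. Hence $\min_i\eta_i<(e^{\theta(d-1)/\Delta}-1)^{-1}$. Letting $\theta$ increase to $\rho$ completes the proof. ∎
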